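# On the Complexity of Adversarial Reinforcement Learning with Several Episodes per Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Rakhlin, Sekhari and Sridharan (2022) showed that regret against an adversary is governed by the Decision-Estimation Coefficient (DEC) of the convex hull of the model class, and that for tabular Markov decision processes (MDPs) this quantity is exponentially large. Their learner sees one episode from each MDP. We determine how far their lower bound extends when it sees $k$. With $S$ states, $A$ actions, horizon $H$ and $n=SAH$, the number of rounds needed to reach average regret $\varepsilon$ is exponential in
$$
\min\Big\{H,\ \frac{n}{\varepsilon k},\ \max\Big\{\frac{n}{k\sqrt\varepsilon},\ \Big(\frac{n^2}{\varepsilon k}\Big)^{1/3}\Big\}\Big\},
$$
up to logarithmic factors in the exponent. The convexified DEC obeys the same law, and each of the four terms is the answer in some range of parameters. The lower bound hides a parity behind a gate whose opening probability is random. The upper bound conditions importance weights on pooled transition counts, then extrapolates to a larger number of episodes than the learner has.

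## 1 Introduction

A learner in a changing environment often gets several looks at each configuration, such as a batch of parallel rollouts or a few sessions with one user. The theory of reinforcement learning is best developed at two extremes. If a tabular MDP never changes, polynomially many episodes suffice. If an adversary replaces it after every episode, exponentially many are needed (Tian et al., 2021; Liu et al., 2022).

Foster et al. (2022) explain this gap through convexity. An adversary can randomize over models, so the relevant complexity is the DEC of the class of mixtures, and mixtures of MDPs are hard to learn. They observe that the learner cannot estimate a model it meets only once, and they ask about intermediate settings. This raises a quantitative question: *how much of the price of convexification remains when each model is met $k$ times?*

**Contributions.** We answer this question for tabular MDPs, for all $k$ and all small $\varepsilon$, up to logarithmic factors in the exponent.

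1. We give an upper bound that holds against adaptive adversaries. It improves on exponential dependence in $H$ even when $k$ is far too small to learn any one MDP.
2. We give a matching lower bound, witnessed by an adversary that draws its MDPs independently from a fixed distribution.

### 1.1 Problem Setting

Let $\mathcal M$ be the class of non-stationary MDPs with horizon $H$, $S$ states per layer, $A$ actions and a fixed initial state. Rewards are non-negative and sum to at most $1$ in each episode. Let $\Pi$ be the set of deterministic non-stationary Markov policies. We write $M(\pi)$ for the law of the trajectory of $\pi$ in $M$, and $f^M(\pi)$ for its expected return. In each round $t=1,\dots,T$:

1. Based on the past, the learner selects $\boldsymbol\pi^{(t)}=(\pi_1,\dots,\pi_k)\in\Pi^k$ at random from a distribution $p^{(t)}$. The adversary simultaneously selects $M^{(t)}\in\mathcal M$.
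2. The learner observes independent trajectories $\tau_i\sim M^{(t)}(\pi_i)$ and receives their average return.

This is the adversarial framework of Foster et al. (2022) for the product class $\mathcal M^{\otimes k}=\{M^{\otimes k}:M\in\mathcal M\}$. Their Example 4.4 is the case $k=1$. With $f^M(\boldsymbol\pi)=\frac1k\sum_if^M(\pi_i)$, regret is
$$
\mathbf{Reg}=\max_{\pi\in\Pi}\sum_{t=1}^T\mathbb E_{\boldsymbol\pi\sim p^{(t)}}\big[f^{M^{(t)}}(\pi)-f^{M^{(t)}}(\boldsymbol\pi)\big].
$$
The DEC of a class $\mathcal N$ (Foster et al., 2021) is
$$
\mathsf{dec}_\gamma(\mathcal N)=\sup_{\bar M\in\mathcal N}\inf_p\sup_{M\in\mathcal N}\mathbb E_{\pi\sim p}\Big[\max_{\pi'}f^M(\pi')-f^M(\pi)-\gamma D_{\mathsf H}^2\big(M(\pi),\bar M(\pi)\big)\Big],
$$
where $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We study two quantities:

- $T_k(\varepsilon)$, the least $T\ge1$ for which the minimax expected regret is at most $\varepsilon T$.
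- $\Gamma_k(\varepsilon)=\inf\{\gamma\ge1:\mathsf{dec}_\gamma(\mathrm{co}(\mathcal M^{\otimes k}))\le\varepsilon\}$, where $\mathrm{co}$ denotes the convex hull.

### 1.2 Overview of Results

Let $n=SAH$ and
$$
\Phi=\min\Big\{H,\ \frac{n}{\varepsilon k},\ \max\Big\{\frac{n}{k\sqrt\varepsilon},\ \Big(\frac{n^2}{\varepsilon k}\Big)^{1/3}\Big\}\Big\}.\tag{1}
$$

**Theorem (informal).** *Both $\log T_k(\varepsilon)$ and $\log\Gamma_k(\varepsilon)$ equal $\Phi$, up to logarithmic factors and additive logarithmic terms.*

Explicitly, $\Phi$ is the smaller of $H$ and the following exponent.

| Episodes per model | Exponent |
|---|---|
| $k\le n^{1/2}\varepsilon^{-1/4}$ | $n/(k\sqrt\varepsilon)$ |
| $n^{1/2}\varepsilon^{-1/4}\le k\le n^{1/2}\varepsilon^{-1}$ | $(n^2/(\varepsilon k))^{1/3}$ |
| $k\ge n^{1/2}\varepsilon^{-1}$ | $n/(\varepsilon k)$ |

In particular, hardness of order $2^{\Omega(H)}$ survives polynomially many episodes per model, at an accuracy that is only polynomially small.

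**Techniques.** Pooling the transitions of several episodes conceals which policy produced which transition. This makes importance weights small and gives the exponent $n/(\varepsilon k)$. That exponent is not optimal in general. By combining estimators with signed coefficients, the learner can reproduce in expectation what it would have obtained from many more than $k$ episodes. This gives the first two rows of the table. The lower bound uses polynomial approximation to show that such extrapolation can go no further.

### 1.3 Organization

Section 2 states the results and describes the constructions. Section 3 gives examples, Section 4 reviews related work, and Section 5 lists open questions. Proofs are in the appendix.

**Additional notation.** We set $L=\log(nk/\varepsilon)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Main Results

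**Assumption 2.1.** *We have $S\ge5$, $A\ge2$ and $0<\varepsilon\le2^{-18}$.*

We have not optimized constants. Note that rescaling $\varepsilon$ or $k$ by a constant changes $\Phi$ by at most a constant factor.

### 2.1 Upper Bound

**Theorem 2.1 (Main upper bound).** *For all $k$ and $H$,*
$$
\max\{\log T_k(\varepsilon),\ \log\Gamma_k(\varepsilon)\}\le CL^{3/2}(1+\Phi).
$$

The regret bound is attained by the $\mathsf{ExO}^+$ algorithm of Foster et al. (2022), so the task is to bound the DEC. We do this by constructing loss estimators.

Write $\ell^M=1-f^M$, and let $\ell(\tau)$ be one minus the return of $\tau$. Fix $q\in\Delta(\Pi)$ and consider only policies in its support. A *rollout* is a pair $X=(\pi,\tau)$ with $\pi\sim q$ and $\tau\sim M(\pi)$.

**Definition 2.1.** Let $z$ denote the trajectories of $k$ independent rollouts. An *$(R,\alpha)$-estimator for $q$* is a function $\hat\ell(\pi;z)\in[-R,R]$ such that, for every $M\in\mathcal M$,
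$$
\mathbb E\,\hat\ell(\pi;z)\le\ell^M(\pi)+\alpha\quad\text{for all }\pi,\qquad
\sum_\pi q(\pi)\big(\ell^M(\pi)-\mathbb E\,\hat\ell(\pi;z)\big)\le\alpha .
$$

**Lemma 2.1.** *If every $q$ has an $(R,\alpha)$-estimator, then $\mathsf{dec}_{4\gamma}(\mathrm{co}(\mathcal M^{\otimes k}))\le2\alpha+R^2/\gamma$ for all $\gamma>0$.*

Rounding each reward down to a multiple of $\varepsilon/H$ changes values by at most $\varepsilon$. We therefore assume a finite reward alphabet, at the cost of adding $\varepsilon$ to $\alpha$.

**Tables and exposed policies.** The *table* $\omega(X_1,\dots,X_i)$ counts the occurrences of each transition $(h,s,a,r,s')$ in the given rollouts. A sequence of rollouts with table $\omega$ has probability
$$
\prod_{l\le i}q(\pi_l)\mathbf 1\{\tau_l\text{ follows }\pi_l\}\cdot\prod_{h,s,a,r,s'}P^M_h(r,s'\mid s,a)^{\omega(h,s,a,r,s')}.
$$
Hence the conditional law of the rollouts given their table is exchangeable and does not depend on $M$. The learner can compute expectations under this law. For a threshold $W\ge1$, define the set of *exposed* policies
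$$
\mathcal E_\omega=\{\pi:\ \mathbb P(\pi_1=\pi\mid\omega)>Wq(\pi)\},\qquad\text{so that}\quad q(\mathcal E_\omega)\le1/W .
$$
The next lemma says that few rollouts can be exposed, whether they are examined together or one at a time. Let $G_j=\min\{A^{jH},(j+1)^n\}$.

**Lemma 2.2.** *Let $X_1,\dots,X_j$ be independent rollouts, let $\omega_i=\omega(X_1,\dots,X_i)$, and let $\omega'$ be the table of a fixed, possibly empty, collection of rollouts. Each of the following events has probability at most $G_jW^{-j}$:*

*(a) $\pi_i\in\mathcal E_{\omega_j+\omega'}$ for all $i\le j$;*

*(b) $\pi_i\in\mathcal E_{\omega_i}$ for all $i\le j$.*

Part (a) leads to an estimator that assigns loss zero to the policies exposed by the table of the whole round.

**Proposition 2.1 (Direct estimator).** *Every $q$ has an $(R,3\varepsilon)$-estimator with $\log R\le L\big(1+\min\{H,\ n/\lceil\varepsilon k\rceil\}\big)$.*

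Part (b) leads to a second estimator. Scan a long stream of rollouts, and keep a rollout only if it is exposed when pooled with those already kept. The table of kept rollouts is a Markov chain that rarely moves. Its law at a late time is therefore close to a signed combination of its laws at early times, with coefficients that do not depend on $M$.

**Proposition 2.2 (Extrapolated estimator).** *Let $j$ be an integer with $\varepsilon k\le j\le\frac k{16}\sqrt{\varepsilon/L}$. Every $q$ has an $(R,4\varepsilon)$-estimator with*
$$
\log R\le CL\Big(\frac nj+\frac{j^2}{\varepsilon k}\Big).
$$

### 2.2 Lower Bound

**Theorem 2.2 (Main lower bound).** *For all $k$ and $H$,*
$$
\min\{\log T_k(\varepsilon),\ \log\Gamma_k(\varepsilon)\}\ge c\,\Phi-CL .
$$
*The bound on $T_k(\varepsilon)$ is witnessed by an adversary that draws its MDPs i.i.d. It continues to hold if the learner receives $k$ additional unscored episodes per round, which it may choose adaptively and run with history-dependent policies.*

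The hard MDP begins with a gate that an episode passes with probability $\theta$. Behind the gate, the learner takes $m$ steps on an expander whose edges carry fresh random signs. It is rewarded if the product of the signs it crosses is positive. The adversary biases this product along one secret walk.

A round reveals nothing about a walk unless its episodes together cover every edge of that walk. If at most $j$ episodes pass the gate, we can arrange that they cover only an $e^{-c\min\{H,n/j\}}$ fraction of all walks, up to a polynomial factor.

A fixed gate probability $\theta\approx\varepsilon$ does not suffice, because the learner can wait for a round in which unusually many episodes pass. We therefore make $\theta$ random and correlate it with the direction $\xi$ of the bias, so that the evidence from such rounds cancels. Let $\mathrm{bin}_i(\theta)=\binom ki\theta^i(1-\theta)^{k-i}$.

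**Lemma 2.3 (Random gate).** *Let $j,d$ be integers with $1\le j\le\min\{k,d\}$. There is a finitely supported law for $(\theta,\xi)\in[0,1]\times\{\pm1\}$ such that*
$$
\mathbb E[\xi\theta]\ge2^{-15}\frac{j^2}{k\min\{k,d\}}
\qquad\text{and}\qquad
\sum_{i>j}\big|\mathbb E[\xi\,\mathrm{bin}_i(\theta)]\big|\le ke^{-d}.
$$

**Why these exponents?** The secret walk has advantage $\mathbb E[\xi\theta]/2$, and a round leaks information of order $e^{-c\min\{H,\,n/j,\,d\}}$. The lemma provides advantage $\varepsilon$ when $j\gtrsim\varepsilon k$ and $j^2\gtrsim\varepsilon k\min\{k,d\}$. Maximizing $\min\{H,n/j,d\}$ under these constraints gives (1).

### 2.3 Comparison to Slowly Changing Adversaries

Suppose that the adversary must keep each MDP for $k$ consecutive episodes, and that the learner may adapt after every episode. All episodes are scored, and $T$ still counts blocks of $k$ episodes. The regret bound of Theorem 2.1 still applies. Theorem 2.2 does not, since the learner may exploit the current MDP and outperform every fixed policy. Nevertheless, the full factor $A^{H-2}$ remains.

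**Proposition 2.3.** *In this setting, let $H\ge3$. For every algorithm and every $T\le ck^{-9/2}A^{H-2}$, there is an oblivious adversary for which $\mathbb E[\mathbf{Reg}]\ge ck^{-9/2}T$.*

In the stochastic setting, regret $\mathrm{poly}(S,A,H)\sqrt T$ is attainable. By contrast, no polynomial slowdown of the adversary permits regret $\mathrm{poly}(S,A,H)\,T^{\rho}$ for any fixed $\rho<1$.

## 3 Examples

**Example 3.1 (Constant accuracy).** For fixed $\varepsilon$, we have $\Phi\asymp\min\{H,SAH/k\}$. The exponent remains of order $H$ until $k$ reaches order $SA$, and then decays as $1/k$. ◁

**Example 3.2 (All four regimes).** Fix $S$ and $A$. Take $\varepsilon=H^{-1/2}$ and $k=\lceil H^\beta\rceil$, and let $H\to\infty$. Then $\log T_k(\varepsilon)=H^{\rho(\beta)+o(1)}$, where
$$
\rho(\beta)=\begin{cases}1,&0\le\beta\le1/4,\\ 5/4-\beta,&1/4\le\beta\le5/8,\\ 5/6-\beta/3,&5/8\le\beta\le1,\\ 3/2-\beta,&1\le\beta<3/2.\end{cases}
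$$
At $k=\sqrt H$, the direct estimator gives only $\exp(H^{1+o(1)})$. The true complexity is $\exp(H^{3/4+o(1)})$. ◁

## 4 Related Work

**Adversarial dynamics.** Abbasi-Yadkori et al. (2013) used parities to show that adversarial transitions are computationally hard. Exponential statistical lower bounds appear in Tian et al. (2021), Kwon et al. (2021), Liu et al. (2022) and Foster et al. (2022). Schlisselberg et al. (2026) obtain nearly matching bounds for Markov comparators, and Wang et al. (2026) do so for history-dependent comparators. These results concern one episode per MDP.

Tractable special cases bound the number of adversarial layers (Schlisselberg et al., 2026), the total corruption (Jin et al., 2023), the amount of change (Wei and Luo, 2021), or the number of mixture components (Kwon et al., 2024). Here the MDPs in different rounds are unrestricted. Our feedback model is analogous to multi-point feedback in bandit convex optimization (Agarwal et al., 2010).

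**Upper bounds.** Conditioning importance weights on a statistic is a standard way to reduce variance (Rowland et al., 2020), and optimistically biased losses are standard in bandits (Neu, 2015). The counting in Lemma 2.2 is in the spirit of sample compression (Littlestone and Warmuth, 1986). Extrapolating to a larger sample with signed weights goes back to Good and Toulmin (1956). We use the Chebyshev approximation of monomials as presented by Sachdeva and Vishnoi (2014).

**Lower bounds.** The duality between polynomial approximation and moment-matching priors is classical (Lepski et al., 1999; Wu and Yang, 2019). The scale $(j/k)^2$ in Lemma 2.3 is that of the incomplete polynomials of Lorentz (1977). We also adapt the confinement bound for expander walks (see Hoory et al., 2006) and the waiting-state construction of Domingues et al. (2021).

## 5 Discussion

We have determined, up to logarithms in the exponent, how the price of convexification for tabular MDPs decays with the number of episodes per model. Three questions remain. The first is whether the factor $L^{3/2}$ can be removed. The second is to find the exact exponent in the setting of Section 2.3, where exploiting the current MDP may help. The third is whether a comparable law holds with function approximation, where transition counts are no longer a small sufficient statistic. Our results are statistical, and we make no claim of computational efficiency.

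## A Technical Tools

### A.1 Regret, the DEC and the Information Ratio

Let $\mathcal N$ be a class with finite decision space $\Pi'$ and rewards in $[0,1]$. Its parameterized information ratio is
$$
\mathsf{inf}_\gamma(\mathcal N)=\sup_{\mu\in\Delta(\mathcal N\times\Pi')}\ \inf_{p\in\Delta(\Pi')}\mathbb E\big[f^M(\pi^\star)-f^M(\pi)-\gamma D^2_{\mathsf H}(\mu_{\rm po},\mu_{\rm pr})\big].
$$
Here $(M,\pi^\star)\sim\mu$ and $\pi\sim p$ are independent, $z\sim M(\pi)$, $\mu_{\rm pr}$ is the law of $\pi^\star$, and $\mu_{\rm po}$ is its law given $(\pi,z)$.

**Lemma A.1 (Foster et al., 2022, Theorems 3.1 and 2.1).** *For all $\gamma>0$, $\mathsf{dec}_{4\gamma}(\mathrm{co}(\mathcal N))\le\mathsf{inf}_\gamma(\mathcal N)$. Moreover, against any adaptive adversary and for all $\delta>0$, $\mathsf{ExO}^+$ with learning rate $1/(8\gamma)$ satisfies, with probability at least $1-\delta$,*
$$
\mathbf{Reg}\le\mathsf{dec}_\gamma(\mathrm{co}(\mathcal N))\,T+16\gamma\log(|\Pi'|/\delta).
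$$

Integrate the tail bound with $\gamma=2\Gamma_k(\varepsilon)$ and $|\Pi'|=A^{SHk}$. This gives $T_k(2\varepsilon)\le\lceil32\,\Gamma_k(\varepsilon)(1+kSH\log A)/\varepsilon\rceil$, and so
$$
\log T_k(2\varepsilon)\le\log\Gamma_k(\varepsilon)+CL.\tag{2}
$$
It therefore suffices to bound $\Gamma_k$ from above and $T_k$ from below.

### A.2 Polynomials

**Lemma A.2 (Markov brothers' inequality; see Borwein and Erdélyi, 1995).** *If $Q$ has degree at most $D$ and $I$ is an interval of length $a$, then for $j\ge1$,*
$$
\max_I|Q^{(j)}|\le\frac{(2/a)^jD^{2j}}{(2j-1)!!}\max_I|Q|.
$$

**Lemma A.3 (see Sachdeva and Vishnoi, 2014).** *For integers $0\le t\le N$ and $D,N\ge1$, there is a polynomial $p_t$ of degree at most $\min\{t,D\}$ with $|p_t(y)-y^t|\le2e^{-D^2/(2N)}$ on $[-1,1]$. The absolute values of its coefficients sum to at most $3^D$.*

**Proof.** Let $\mathrm{Ch}_i$ be the Chebyshev polynomials and $U_t$ a sum of $t$ independent uniform signs. The recurrence $2y\,\mathrm{Ch}_i=\mathrm{Ch}_{i+1}+\mathrm{Ch}_{|i-1|}$ gives $y^t=\mathbb E\,\mathrm{Ch}_{|U_t|}(y)$. It also bounds the absolute coefficient sum of $\mathrm{Ch}_i$ by $3^i$. Take $p_t=\mathbb E[\mathrm{Ch}_{|U_t|}\mathbf 1\{|U_t|\le D\}]$. The error bound follows from $|\mathrm{Ch}_i|\le1$ on $[-1,1]$ and Hoeffding's inequality. ∎

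**Lemma A.4 (Chains that rarely move).** *Let $P$ be the transition matrix of a finite Markov chain in which no trajectory changes state more than $j$ times. For every polynomial $\psi$ of degree at most $K$, where $K\ge1$, and every function $F$ with $|F|\le1$,*
$$
\|\psi(P)F\|_\infty\le3K^{2j}\max_{[-1,1]}|\psi|.
$$

**Proof.** Let $\lambda_u=P(u,u)$. We claim that
$$
(\psi(P)F)(u_0)=\sum_{i=0}^j\ \sum_{u_1,\dots,u_i:\ u_l\ne u_{l-1}}\Big(\prod_{l=1}^iP(u_{l-1},u_l)\Big)\,\psi[\lambda_{u_0},\dots,\lambda_{u_i}]\,F(u_i),
$$
where $\psi[\cdots]$ denotes a divided difference. For $\psi(y)=y^t$, the divided difference is the sum of $\prod_l\lambda_{u_l}^{t_l}$ over non-negative integers with $t_0+\dots+t_i=t-i$. In that case the formula groups trajectories by their moves and holding times. The general case follows by linearity.

For each $i$, the products in parentheses sum to at most $1$. Each divided difference equals $\psi^{(i)}(y)/i!$ for some $y\in[0,1]$. By Lemma A.2, its absolute value is at most $K^{2i}\max_{[-1,1]}|\psi|/i!$. Summing over $i$ proves the lemma. ∎

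### A.3 Expander Walks

For every perfect square $w$, the Margulis–Gabber–Galil construction gives an $8$-regular multigraph on $w$ vertices whose walk matrix is doubly stochastic and within $5\sqrt2/8<0.89$ of the uniform averaging matrix in operator norm (Hoory et al., 2006, Section 8). For $B$ divisible by $8$, repeat each directed edge $B/8$ times, and label the edges leaving each vertex by $[B]$. A sequence $x\in[B]^m$ then specifies a walk from a fixed vertex $v_0$.

**Lemma A.5.** *Let $E_1,\dots,E_m$ be sets of at most $10^{-8}wB$ directed edges each. For uniform $x\in[B]^m$, the probability that the $l$-th edge of the walk lies in $E_l$ for every $l$ is at most $\sqrt w\,(0.91)^m$.*

**Proof.** Let $Q_l(v,v')$ be the number of edges of $E_l$ from $v$ to $v'$, divided by $B$. The probability equals $e_{v_0}^\top Q_1\cdots Q_m\mathbf 1$, so it suffices to show $\|Q_l\|\le0.91$.

Call a row heavy if its sum exceeds $10^{-4}$. There are at most $10^{-4}w$ heavy rows. The remaining rows form a matrix with row sums at most $10^{-4}$ and column sums at most $1$, which has norm at most $0.01$. The heavy rows are dominated entrywise by the same rows of the walk matrix, which have norm at most $\sqrt{10^{-4}}+0.89$. Adding the two bounds gives $0.91$. ∎

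## B Proofs for the Upper Bound

### B.1 Proof of Lemma 2.1

Fix a prior $\mu$ on $(M,\boldsymbol\pi^\star)$. Let $q$ be the law of a uniformly chosen coordinate of $\boldsymbol\pi^\star$, and play $p=q^{\otimes k}$. Extend the estimator for $q$ to tuples by averaging over coordinates, so that $\langle\mu_{\rm pr},\hat\ell\rangle=\langle q,\hat\ell\rangle$.

Given $(M,\boldsymbol\pi^\star)$, the data are $k$ independent rollouts in $M$. Definition 2.1 therefore gives
$$
\mathbb E\big[f^M(\boldsymbol\pi^\star)-f^M(\boldsymbol\pi)\big]\le2\alpha+\mathbb E\big[\langle q,\hat\ell(\cdot;z)\rangle-\hat\ell(\boldsymbol\pi^\star;z)\big]=2\alpha+\mathbb E\big\langle\mu_{\rm pr}-\mu_{\rm po},\hat\ell(\cdot;z)\big\rangle .
$$
The last inner product is at most $2R\,D_{\mathsf H}(\mu_{\rm po},\mu_{\rm pr})\le R^2/\gamma+\gamma D^2_{\mathsf H}(\mu_{\rm po},\mu_{\rm pr})$. Thus $\mathsf{inf}_\gamma(\mathcal M^{\otimes k})\le2\alpha+R^2/\gamma$, and Lemma A.1 applies. ∎

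### B.2 Proof of Lemma 2.2

For each $(h,s,a)$, draw in advance a stack of i.i.d. samples of $(r,s')$, independently of the policies. Run the rollouts in order, with each visit consuming the next unused entry of the relevant stack. This produces independent rollouts. Condition on the stacks. The policies remain i.i.d. with law $q$.

Let $N_i(h,s,a)$ count the visits made by the first $i$ rollouts. The vector $N_i$ determines $\omega_i$. The vector $N_j$ takes at most $G_j$ values, because it has $n$ entries in $\{0,\dots,j\}$ and is determined by the $jH$ actions taken. It suffices to show that, for each value $N$, the event in question intersected with $\{N_j=N\}$ has probability at most $W^{-j}$.

For (a), the intersection requires all $j$ policies to lie in one fixed set of $q$-measure at most $1/W$.

For (b), observe that $(N_i,\pi_i)$ determines $\tau_i$. Indeed, whenever the $i$-th rollout visits $(h,s,a)$, it consumes entry number $N_i(h,s,a)$, so the trajectory can be reconstructed from the initial state. Hence $(N_i,\pi_i)$ determines $N_{i-1}$.

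It follows that on $\{N_j=N\}$, the set $\mathcal E_{\omega_i}$ is a function of $\pi_{i+1},\dots,\pi_j$. Integrating out $\pi_1$, then $\pi_2$, and so on, gives a factor of at most $1/W$ each time. ∎

### B.3 Proof of Proposition 2.1

Let $j=\lceil\varepsilon k\rceil$, $W=kG_j^{1/j}/\varepsilon$ and $\omega=\omega(X_1,\dots,X_k)$. Define
$$
\hat\ell(\pi)=\frac{\mathbf 1\{\pi\notin\mathcal E_\omega\}}{q(\pi)}\,\mathbb E\big[\mathbf 1\{\pi_1=\pi\}\,\ell(\tau_1)\,\big|\,\omega\big]\in[0,W].
$$
Its mean is $\mathbb E[\ell(\tau_1)\mathbf 1\{\pi\notin\mathcal E_\omega\}\mid\pi_1=\pi]\le\ell^M(\pi)$. The shortfall, averaged over $q$, is at most $\mathbb P(\pi_1\in\mathcal E_\omega)$.

Apply Lemma 2.2(a) to each set of $j$ indices, conditioning on the other rollouts. The probability that at least $j$ of the $k$ policies lie in $\mathcal E_\omega$ is at most $\binom kjG_jW^{-j}\le\varepsilon$. By exchangeability,
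$$
\mathbb P(\pi_1\in\mathcal E_\omega)\le\frac{j-1}k+\varepsilon\le2\varepsilon .
$$
Rounding the rewards adds $\varepsilon$. Finally, $\log W\le L+L\min\{H,n/j\}$. ∎

### B.4 Proof of Proposition 2.2

**Parameters.** Set
$$
D=\Big\lceil\frac{64j^2L}{\varepsilon k}\Big\rceil,\quad b=\Big\lfloor\frac k{2D}\Big\rfloor,\quad N=\Big\lceil\frac j{\varepsilon b}\Big\rceil,\quad K=Nb,\quad W=\frac{KG_j^{1/j}}\varepsilon .
$$
The assumptions on $j$ give $D\le128j^2L/(\varepsilon k)\le k/2$. Hence $b\ge k/(4D)$ and $b(D+1)\le k$. Since $j\ge\varepsilon b$, we have $N\le2j/(\varepsilon b)\le8jD/(\varepsilon k)$. Consequently,
$$
j/\varepsilon\le K\le2j/\varepsilon\le e^L,\qquad D^2/(2N)\ge4jL.\tag{3}
$$

**An idealized estimate from $K$ rollouts.** Given independent rollouts $X_1,X_2,\dots$, define tables $Z_0=0,Z_1,\dots$ as follows. Call step $i$ *exposed* if $\pi_i\in\mathcal E_{Z_{i-1}+\omega(X_i)}$. If step $i$ is exposed and $Z_{i-1}$ contains fewer than $j$ rollouts, set $Z_i=Z_{i-1}+\omega(X_i)$. Otherwise set $Z_i=Z_{i-1}$. This is a finite time-homogeneous Markov chain that moves at most $j$ times. Let $P$ be its transition matrix, and define
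$$
F_\pi(u)=\mathbb E_{\tau\sim M(\pi)}\big[\ell(\tau)\mathbf 1\{\pi\notin\mathcal E_{u+\omega(\tau)}\}\big],\qquad v_i(\pi)=(P^iF_\pi)(0),\qquad\bar v=\frac1K\sum_{i=0}^{K-1}v_i .
$$
Clearly $\bar v(\pi)\le\ell^M(\pi)$. The $q$-average of $\ell^M-\bar v$ is at most the expected fraction of exposed steps among the first $K$.

If at least $j$ of these steps are exposed, then the first $j$ exposed rollouts, taken in order, satisfy event (b) of Lemma 2.2. By a union bound over their indices, this has probability at most $\binom KjG_jW^{-j}\le\varepsilon$. Therefore
$$
\sum_\pi q(\pi)\big(\ell^M(\pi)-\bar v(\pi)\big)\le j/K+\varepsilon\le2\varepsilon.\tag{4}
$$

**Estimating the early terms.** For $0\le i<k$, let
$$
\hat v_i(\pi)=\frac1{q(\pi)}\mathbb E\Big[\mathbf 1\{\pi_k=\pi\}\,\ell(\tau_k)\,\mathbf 1\{\pi\notin\mathcal E_{Z_i+\omega(X_k)}\}\ \Big|\ \omega(X_1,\dots,X_k)\Big].
$$
This is a function of the observed table that does not depend on $M$. Since $X_k$ is independent of $Z_i$, its mean is $v_i(\pi)$.

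We claim that $0\le\hat v_i(\pi)\le k^jW$. The state $Z_i$ is the table of $(X_l)_{l\in J}$ for some $J\subseteq[k-1]$ with $|J|\le j$, and there are at most $k^j$ such sets. Fix one, and let $\omega_J$ be the table of the rollouts indexed by $J\cup\{k\}$.

Condition on $\omega_J$ and on all rollouts outside $J\cup\{k\}$. By independence, exchangeability and the definition of $\mathcal E_{\omega_J}$, the event $\{\pi_k=\pi,\ \pi\notin\mathcal E_{\omega_J}\}$ has conditional probability at most $Wq(\pi)$. This conditioning determines $\omega(X_1,\dots,X_k)$, so the same bound holds given that table alone. Summing over $J$ proves the claim.

**Extrapolation.** With $p_t$ from Lemma A.3, let
$$
p(y)=\frac1K\sum_{r=0}^{b-1}\sum_{t=0}^{N-1}y^r\,p_t(y^b)=\sum_ia_iy^i .
$$
The degree of $p$ is less than $b(D+1)\le k$, and $\sum_i|a_i|\le3^D$. Define $\hat\ell=\sum_ia_i\hat v_i$, so that $\mathbb E\hat\ell(\pi)=(p(P)F_\pi)(0)$.

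The polynomial $\psi(y)=p(y)-\frac1K\sum_{i<K}y^i$ has degree less than $K$, and $|\psi|\le2e^{-D^2/(2N)}$ on $[-1,1]$. Lemma A.4 and (3) give
$$
\big|\mathbb E\hat\ell(\pi)-\bar v(\pi)\big|\le6K^{2j}e^{-4jL}\le6e^{-2L}\le\varepsilon .
$$
Together with (4) and the rounding error, this makes $\hat\ell$ an $(R,4\varepsilon)$-estimator with $R=3^Dk^jW$. Since $1\le j\le j^2/(\varepsilon k)$, we have $\log R\le CL\,(n/j+j^2/(\varepsilon k))$. ∎

### B.5 Proof of Theorem 2.1

We first show that every $q$ has an $(R,4\varepsilon)$-estimator with $R\ge1$ and $\log R\le CL^{3/2}(1+\Phi)$. If the minimum in (1) is attained by $H$ or by $n/(\varepsilon k)$, this follows from Proposition 2.1.

Otherwise $\Phi=n/j_\star$, where $j_\star=\min\{k\sqrt\varepsilon,(n\varepsilon k)^{1/3}\}$. Let $j=\lfloor j_\star/(16\sqrt L)\rfloor$.

- If $j<\lceil\varepsilon k\rceil$, then $n/\lceil\varepsilon k\rceil\le n/(j+1)\le16\sqrt L\,\Phi$, and Proposition 2.1 again suffices.
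- If $j\ge\lceil\varepsilon k\rceil$, then Proposition 2.2 applies. We have $n/j\le32\sqrt L\,\Phi$ and $j^2/(\varepsilon k)\le j_\star^2/(\varepsilon k)\le\Phi$.

Lemma 2.1 with $\gamma=R^2/\varepsilon$ now gives $\Gamma_k(9\varepsilon)\le4R^2/\varepsilon$. Rescaling $\varepsilon$ and applying (2) completes the proof. ∎

## C Proofs for the Lower Bounds

### C.1 Proof of Lemma 2.3

For coefficients with $|g_i|\le e^d/k$, let $P_g=\sum_{i>j}g_i\,\mathrm{bin}_i$. The moment vectors of finitely supported laws form the convex hull of a compact set in finite dimension, so the minimax theorem gives
$$
\max_{\text{laws}}\Big\{\mathbb E[\xi\theta]-\frac{e^d}k\sum_{i>j}\big|\mathbb E[\xi\,\mathrm{bin}_i(\theta)]\big|\Big\}=\min_g\max_{\theta\in[0,1]}|\theta-P_g(\theta)|=:\eta .
$$
A maximizing law has $\mathbb E[\xi\theta]\ge\eta$. Since $\eta\ge0$ and $\mathbb E[\xi\theta]\le1$, it also satisfies the second inequality of the lemma.

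Set $d'=\min\{k,d\}$, $a=d'/k$, $D=16d'$ and $\theta_0=aj^2/(30D^2)\le a$. Since $\theta_0/4\ge2^{-15}j^2/(kd')$, it remains to prove $\eta>\theta_0/4$. Suppose instead that $|P_g(\theta)-\theta|\le\theta_0/4$ on $[0,1]$ for some $g$.

**Reducing the degree.** Obtain $Q$ by discarding the terms of $P_g$ of degree above $D$ and dividing by $\theta$. Then $\theta^j$ divides $Q$. If $d\ge k$, nothing is discarded. If $d<k$, we use that the coefficient of $\theta^l$ in $P_g$ is $\binom kl\sum_i(-1)^{l-i}\binom lig_i$, which has absolute value at most $\frac{e^d}k\frac{(2k)^l}{l!}$. On $(0,a]$ this gives
$$
\Big|\frac{P_g(\theta)}\theta-Q(\theta)\Big|\le\frac{e^d}{d}\sum_{l>16d}\frac{(2d)^l}{l!}\le e^d\sum_{l>16d}2^{-l}\le\frac14 .
$$
In both cases, $|Q-1|\le1/2$ on $[\theta_0,a]$.

**Flatness near zero.** Let $\|Q\|=\max_{[0,a]}|Q|$. Apply Taylor's theorem and Lemma A.2, using $j!\,(2j-1)!!=(2j)!/2^j$. For $0\le\theta\le\theta_0$,
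$$
|Q(\theta)|\le\frac{(4\theta_0D^2/a)^j}{(2j)!}\|Q\|\le\Big(\frac{e^2\theta_0D^2}{aj^2}\Big)^j\|Q\|\le\frac14\|Q\| .
$$
Thus the maximum of $|Q|$ is attained on $[\theta_0,a]$, and $\|Q\|\le3/2$. But then $Q(\theta_0)\le3/8$, which contradicts $|Q(\theta_0)-1|\le1/2$. ∎

### C.2 Proof of Theorem 2.2

We allow the $k$ episodes of a round to be chosen adaptively and to use history-dependent policies. We require only that the scored episodes use policies fixed before the round. The claim about additional episodes then follows by replacing $k$ with $2k$. We may assume $\Phi\ge1$.

**Choosing the gate.** Let $j=\min\{k,\lceil2^{18}n/\Phi\rceil\}$ and $d=\max\{j,\lceil\Phi\rceil\}$. Draw $(\theta,\xi)$ from Lemma 2.3, and set $\alpha=\mathbb E[\xi\theta]$. We claim that $\alpha\ge4\varepsilon$.

If $j=k$, then $\alpha\ge2^{-15}\ge4\varepsilon$. Otherwise $n/\Phi\le2^{-18}j$. By (1),
$$
\varepsilon k\le n/\Phi\qquad\text{and}\qquad\varepsilon k\min\{k,\Phi\}\le(n/\Phi)^2 .
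$$
Since $\min\{k,d\}\le\max\{j,2\min\{k,\Phi\}\}$, these imply $\varepsilon k\min\{k,d\}\le2^{-18}j^2$. The claim follows.

**The MDPs.** Let $w$ be the largest perfect square with $4w+1\le S$, so that $w\ge S/20$. Let $\Lambda$ be the least positive multiple of $8$ for which $B=(A-1)\Lambda$ satisfies $j\le10^{-8}wB$. Let $m=\lfloor(H-2)/\Lambda\rfloor$. Then $\Lambda\le C(1+j/(SA))$ and $j\le2^{19}n/\Phi$, so
$$
m\ge c\min\{H,n/j\}-2\ge c\,\Phi-2.\tag{5}
$$
If $m<1$, then $\Phi$ is bounded by a constant and the theorem is trivial. Assume $m\ge1$.

We use the graph of Appendix A.3. The states are a zero-reward sink and the triples $(v,y,\text{flag})$, consisting of a vertex, a sign and a bit. An MDP is specified by $\theta$ and by a sign $\sigma_l(e)$ for each stage $l\in[m]$ and each directed edge $e$.

- *Gate.* At layer 1, every action leads to $(v_0,+1,0)$ with probability $\theta$, and to the sink otherwise.
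- *Stages.* Next come $m$ stages of $\Lambda$ layers each. While the flag is $0$, action $A$ waits, and action $a<A$ at the $i$-th layer of the stage selects label $(i-1)(A-1)+a$. Waiting through the entire stage selects label $1$.
- *Moves.* Selecting a label in stage $l$ moves $v$ along the corresponding edge $e$, multiplies $y$ by $\sigma_l(e)$ and sets the flag. Further actions in that stage have no effect. The flag is cleared as the stage ends.
- *Reward.* After the last stage, the learner receives $(1+y)/2$ and moves to the sink. All other rewards are zero.

Each episode that passes the gate crosses exactly one edge per stage.

**The adversary.** Under the null law $\nu_0$, the signs are i.i.d. uniform and independent of $(\theta,\xi)$. For $x\in[B]^m$, let $\chi_x$ be the product of the signs along the walk $x$. Let $\nu_x$ have density $1+\xi\chi_x$ with respect to $\nu_0$. The adversary chooses $x$ uniformly and then draws its MDPs i.i.d. from $\nu_x$.

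Under $\nu_0$, every policy fixed before the round has mean value $\mathbb E[\theta]/2$, because the last sign it crosses is uniform. Under $\nu_x$, the Markov policy that follows $x$ has mean value
$$
\mathbb E_{\nu_0}\Big[\theta\,\frac{1+\chi_x}2\,(1+\xi\chi_x)\Big]=\frac{\mathbb E[\theta]+\alpha}2.\tag{6}
$$

**Information in one round.** Fix the past and the learner's internal randomness. Let $z$ be the transcript of the round, and let $I$ be the number of episodes that pass the gate. The likelihood ratio of $z$ under $\nu_x$ to $z$ under $\nu_0$ is $1+\mathbb E_{\nu_0}[\xi\chi_x\mid z]$.

As a function of $(\theta,\sigma)$, the probability of $z$ is proportional to $\theta^I(1-\theta)^{k-I}$ times the indicator that $\sigma$ agrees with the signs observed. So under $\nu_0$ and given $z$, the pair $(\theta,\xi)$ is independent of $\sigma$, its law depends only on $I$, and the unobserved signs remain i.i.d. uniform. It follows that
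$$
\big|\mathbb E_{\nu_0}[\xi\chi_x\mid z]\big|=\big|\mathbb E_{\nu_0}[\xi\mid I]\big|\cdot\mathbf 1\{\text{in every stage, the edge of }x\text{ was crossed}\}.
$$
On $\{I\le j\}$, Lemma A.5 bounds the average of the indicator over $x$. For $i>j$, we use $\mathbb P(I=i)\,|\mathbb E[\xi\mid I=i]|=|\mathbb E[\xi\,\mathrm{bin}_i(\theta)]|$ and Lemma 2.3. Averaged over $x$, the total variation distance between the two laws of $z$ is therefore at most
$$
\delta:=\tfrac12\big(\sqrt S\,(0.91)^m+ke^{-d}\big).
$$

**Completing the proof.** The total variation distance between the $T$-round laws is at most the sum of the one-round conditional distances, averaged under the null law. The null law does not depend on $x$, so the average of this distance over $x$ is at most $T\delta$.

The learner's reward per round is a $[0,1]$-valued function of the transcript. Its mean against the adversary is thus at most $\mathbb E[\theta]/2+T\delta$. By (6),
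$$
\mathbb E[\mathbf{Reg}]/T\ge\alpha/2-T\delta\ge2\varepsilon-T\delta .
$$
This holds on average over $x$, and hence for some $x$. Therefore $T_k(\varepsilon)\ge\varepsilon/\delta$. By (5) and $d\ge\Phi$, we obtain $\log T_k(\varepsilon)\ge c\Phi-CL$.

The argument used only $\varepsilon\le2^{-17}$. Applying it at $2\varepsilon$ and using (2) gives the bound on $\Gamma_k(\varepsilon)$. ∎

### C.3 Proof of Proposition 2.3

We modify the preceding construction. Use a single vertex and $m=H-2$ stages of one layer each, with the $A$ actions as labels. Apply Lemma 2.3 with $j=1$ and with $d\ge k$ so large that $ke^{-d}\le A^{-m}$. Then $\alpha=\mathbb E[\xi\theta]\ge2^{-15}k^{-2}$.

Add to $\nu_0$ an independent uniform sign $\zeta$, which is not observed. Make the final reward Bernoulli with mean $(1+\Delta\zeta y)/2$, where $\Delta=\alpha/(4\sqrt k)$. Let $\nu_x$ have density $1+\xi\zeta\chi_x$. Under $\nu_x$, the policy that follows $x$ has mean value $(\mathbb E[\theta]+\Delta\alpha)/2$.

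The likelihood of a block's transcript factors over $\theta$, $\sigma$ and $\zeta$. A single passing episode covers an $A^{-m}$ fraction of the walks. The one-round argument above therefore holds with $\delta=A^{-m}$.

It remains to bound the gain from adapting within a block under $\nu_0$. Each observed reward contributes at most $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$ to the KL divergence between the block's transcripts given $\zeta=1$ and given $\zeta=-1$. By Pinsker's inequality, their total variation distance is at most $2\Delta\sqrt k$. For each episode, $y\,\mathbf 1\{\text{pass}\}$ is a function of the transcript bounded by $1$ in absolute value. Its mean return is therefore
$$
\frac{\mathbb E[\theta]}2+\frac\Delta2\,\mathbb E\big[\zeta\,y\,\mathbf 1\{\text{pass}\}\big]\le\frac{\mathbb E[\theta]}2+\Delta^2\sqrt k .
$$
Changing measure as before gives
$$
\frac{\mathbb E[\mathbf{Reg}]}T\ge\frac{\Delta\alpha}2-\Delta^2\sqrt k-TA^{-m}=\frac{\alpha^2}{16\sqrt k}-TA^{-m}\ge2^{-34}k^{-9/2}-TA^{-(H-2)} .
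$$
The proposition follows with $c=2^{-35}$. ∎
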